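# A short complexity proof for a kernel-based full Nesterov–Todd step infeasible interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained analysis of the infeasible interior-point algorithm of Wang, Liu and Bi, keeping its directions and parameters. One estimate for the product $(I+G)(I+H)$ handles both the feasibility step and the centering step. As in their theorem, we assume an optimal pair with zero duality gap and $X^*+S^*\preceq\zeta I$. Let $M$ be the largest of the initial gap and residual norms. For every $0<\varepsilon\le M$, the algorithm finds an $\varepsilon$-solution within $26n\log(M/\varepsilon)+\frac{13}{2}\sqrt n+2$ steps. This implies their bound $39n\log(M/\varepsilon)$ whenever $\varepsilon\le M/2$. Some restriction is necessary, since an example shows that their bound fails for $\varepsilon$ close to $M$.

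## 1 Introduction

Infeasible interior-point methods (IIPMs) start from positive definite matrices that need not satisfy the linear constraints, and reduce the residuals together with the duality gap. Roos [9] introduced an IIPM for linear optimization (LO) that takes only full steps. Mansouri and Roos [5] carried it over to semidefinite optimization (SDO), using the Nesterov–Todd (NT) direction [7]. A simpler feasibility step was proposed for LO in [4] and for SDO by Kheirfam [3]. Zhang et al. [13] shortened the SDO analysis by changing the proximity measure. Later, Roos [10] for LO and Pirhaji et al. [8] for SDO obtained algorithms without centering steps.

Wang, Liu and Bi [12] combined the feasibility step of [3] with the centering step induced by the kernel function

$$\psi(t)=(t-1)^2,$$

which gives Darvay's direction [1, 11]. Their main result [12, Theorem 5.3] is the iteration bound $39n\log(M/\varepsilon)$. The simplifications in [8, 10, 13] concern other algorithms, and we know of no other analysis of this one. The proof in [12] uses exponential convexity of $\psi$ and a majorization theorem for singular values. It also imports four results: feasibility of the centering step, its quadratic convergence, a positivity criterion for the feasibility step, and an estimate of the feasibility direction.

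Our purpose is to prove the bound without these tools or imported results. We expand the scaled iterates after a step about the identity, as $I+G$ and $I+H$. They are positive definite as soon as $\|G\|,\|H\|<1$, and their product is within $\|G+H\|+\|G\|\|H\|$ of $I$. For a centering step $G+H=0$, and for a feasibility step $G+H$ does not depend on the direction. Thus one estimate serves both steps, with no splitting into symmetric and skew-symmetric parts and no continuity argument in the step length. It also shows that one centering step per main iteration suffices, where [12] allows two.

Several ingredients are known, although we prove them here. The quantity $\|V^2-I\|$ is a classical proximity measure, used for full-step IIPMs in [13]. We bound it by a case of Schur's inequality [2]; comparisons of this kind are familiar in SDO, see [6]. Lemma 5.1 is a form of the quadratic convergence established in [1, 11]. Lemma 5.3 condenses the orthogonality argument of [3, 5, 9], and its bound has the same form as one in [10].

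Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the estimate common to both steps, and Sect. 5 derives the iteration bound. Section 6 shows why values of $\varepsilon$ close to $M$ must be excluded from the bound in [12]. Section 7 concludes.

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\succeq$ and $\succ$ for the semidefinite order and its strict version, and $\sim$ for similarity. The inner product is $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The associated Frobenius norm $\|\cdot\|$ is submultiplicative and bounds the modulus of every eigenvalue. Logarithms are natural.

## 2 Preliminaries

### 2.1 The SDO problem

Let $C\in\mathcal S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent. The primal and dual problems are

$$
\begin{aligned}
&(P)\quad \min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ (1\le i\le m),\quad X\succeq0,\\
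&(D)\quad \max\ b^Ty\quad\text{s.t.}\quad \textstyle\sum_i y_iA_i+S=C,\quad S\succeq0.
\end{aligned}
$$

The residuals of a triple $(X,y,S)$ are $(r_b)_i=b_i-\langle A_i,X\rangle$ and $R_C=C-\sum_i y_iA_i-S$. A triple with $X,S\succeq0$ is an *$\varepsilon$-solution* if $\langle X,S\rangle$, $\|r_b\|$ and $\|R_C\|$ are at most $\varepsilon$. As in [12], we assume throughout that there are an optimal solution $(X^*,y^*,S^*)$ and a number $\zeta>0$ with

$$\langle X^*,S^*\rangle=0,\qquad X^*+S^*\preceq\zeta I.\tag{1}$$

### 2.2 The NT scaling

For $X,S\succ0$ and $\mu>0$, let $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ and $D=P^{1/2}$. Since $PSP=X$, we may define

$$V=V(X,S,\mu):=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}\succ0 .$$

Then

$$V^2\sim XS/\mu,\qquad \langle X,S\rangle=\mu\|V\|^2.\tag{2}$$

A direction $(\Delta X,\Delta y,\Delta S)$ is scaled in the same way:

$$D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\,\Delta S\,D}{\sqrt\mu}.$$

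Let $\mathcal L=\{Z\in\mathcal S^n:\langle DA_iD,Z\rangle=0\text{ for all }i\}$. The primal scaling maps matrices orthogonal to all $A_i$ into $\mathcal L$. The dual scaling maps the span of the $A_i$ into $\mathcal L^\perp$.

## 3 The infeasible full NT step algorithm

### 3.1 The perturbed constraints

The starting point is $(X^0,y^0,S^0)=(\zeta I,0,\zeta I)$. Denote its residuals by $r_b^0$ and $R_C^0$, and put

$$M=\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}.$$

For $0<\nu\le1$, call $(X,y,S)$ *$\nu$-feasible* if $X,S\succ0$ and its residuals are $\nu r_b^0$ and $\nu R_C^0$. With a $\nu$-feasible triple we always use $\mu=\nu\zeta^2$. The starting point is $1$-feasible and has $V=I$.

### 3.2 Search directions

Let $0<\theta<1$. The *feasibility direction* solves

$$\langle A_i,\Delta X\rangle=\theta\nu(r_b^0)_i\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=\theta\nu R_C^0,\qquad D_X+D_S=0.\tag{3}$$

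The *centering direction* solves

$$\langle A_i,\Delta X\rangle=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=2(I-V),\tag{4}$$

where $2(I-V)=-\psi'(V)$. Both are square linear systems with a unique solution. Indeed, in the homogeneous system $D_X=-D_S\in\mathcal L\cap\mathcal L^\perp=\{0\}$, and then $\Delta y=0$ by linear independence.

A full step along (3) multiplies the residuals by $1-\theta$. A full step along (4) preserves them.

### 3.3 The algorithm

Proximity is measured by the barrier function $\Psi(V)=\operatorname{Tr}\psi(V)=\|V-I\|^2$.

> **Algorithm 1** [12]
>
> **Input:** $\varepsilon>0$, $\zeta$ as in (1), $\theta=1/(13n)$, $\tau=1/16$.
>
> Set $(X,y,S)=(\zeta I,0,\zeta I)$, $\mu=\zeta^2$, $\nu=1$.
>
> **While** $\max\{\langle X,S\rangle,\|r_b\|,\|R_C\|\}\ge\varepsilon$:
>
> 1. Add the solution of (3) to $(X,y,S)$.
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.
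> 3. **While** $\Psi(V)>\tau$, add the solution of (4) to $(X,y,S)$.

One pass through 1–3 is a *main iteration*. Each feasibility or centering step is an *inner iteration*. The bound in [12] counts inner iterations, and so does ours.

## 4 Properties of the proximity measure

Put $\delta(V)=\|V-I\|$, so that $\Psi(V)\le\tau$ means $\delta(V)\le1/4$. Clearly

$$\lambda_{\min}(V)\ge1-\delta(V),\qquad \|V\|\le\sqrt n+\delta(V).\tag{5}$$

**Lemma 4.1** *If $V\succ0$ and $\|V^2-I\|\le\eta<1$, then $\delta(V)\le1-\sqrt{1-\eta}$.*

*Proof* Each eigenvalue $\lambda$ of $V$ satisfies $\lambda\ge\sqrt{1-\eta}$ and $|\lambda-1|=|\lambda^2-1|/(1+\lambda)$. Hence $\delta(V)\le\eta/(1+\sqrt{1-\eta})=1-\sqrt{1-\eta}$. □

For a full step $X^+=X+\Delta X$, $S^+=S+\Delta S$ along either direction, define the symmetric matrices

$$G=V-I+D_X,\qquad H=V-I+D_S.$$

Then

$$X^+=\sqrt\mu\,D(I+G)D,\qquad S^+=\sqrt\mu\,D^{-1}(I+H)D^{-1}.\tag{6}$$

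**Lemma 4.2** *If $\|G\|,\|H\|<1$, then $X^+,S^+\succ0$, and $V^+=V(X^+,S^+,\mu)$ satisfies*

$$\|(V^+)^2-I\|\le\|G+H\|+\|G\|\,\|H\|.$$

*Proof* Positivity follows from (6). By (2) and (6), the symmetric matrix $(V^+)^2-I$ is similar to

$$Z=(I+G)(I+H)-I=G+H+GH.$$

By the Cauchy–Schwarz inequality,

$$\|(V^+)^2-I\|^2=\operatorname{Tr}(Z^2)=\langle Z^T,Z\rangle\le\|Z\|^2.$$

Finally, $\|Z\|\le\|G+H\|+\|G\|\|H\|$. □

## 5 Analysis of the algorithm

In Sects. 5.1–5.4, $(X,y,S)$ is $\nu$-feasible and $\delta=\delta(V)$.

### 5.1 The centering step

**Lemma 5.1** *If $\delta\le3/5$, then a centering step gives a $\nu$-feasible triple with $\delta(V^+)\le1/5$ and $\langle X^+,S^+\rangle\le n\mu$.*

*Proof* By (4), $G=-H=(D_X-D_S)/2$. Since $D_X\in\mathcal L$ and $D_S\in\mathcal L^\perp$, we have $\|G\|=\|D_X+D_S\|/2=\delta$. Lemma 4.2 gives positivity and $\|(V^+)^2-I\|\le\delta^2\le9/25$. Hence $\delta(V^+)\le1/5$ by Lemma 4.1. By (6), $\langle X^+,S^+\rangle=\mu\operatorname{Tr}(I-G^2)\le n\mu$. □

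### 5.2 The feasibility step

From now on $D_X$ refers to the solution of (3). The scaled matrix after the step and the update of $\mu$ is $V^f=V^+/\sqrt{1-\theta}$.

**Lemma 5.2** *If $\omega:=\delta^2+\|D_X\|^2<1/2$, then the feasibility step gives a $(1-\theta)\nu$-feasible triple with*

$$\|(V^f)^2-I\|\le\frac{2\delta+\omega+\theta\sqrt n}{1-\theta}.$$

*Proof* Here $G=V-I+D_X$ and $H=V-I-D_X$. Thus $\|G+H\|=2\delta$, and $\|G\|^2+\|H\|^2=2\omega<1$, so that $\|G\|\|H\|\le\omega$. Lemma 4.2 gives positivity and $\|(V^+)^2-I\|\le2\delta+\omega$. Now take norms in

$$(1-\theta)\big((V^f)^2-I\big)=(V^+)^2-I+\theta I.\qquad\square$$

### 5.3 Upper bound for $\|D_X\|$

**Lemma 5.3** *The feasibility direction satisfies*

$$\|D_X\|\le\theta\,\frac{\|V\|^2+n}{\lambda_{\min}(V)}.$$

*Proof* The triple

$$(X_\nu,y_\nu,S_\nu)=\nu(X^0,y^0,S^0)+(1-\nu)(X^*,y^*,S^*)$$

has the same residuals as $(X,y,S)$. So $X-X_\nu$ is orthogonal to all $A_i$, while $S-S_\nu$ lies in their span, and therefore $\langle X-X_\nu,S-S_\nu\rangle=0$. By (1),

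$$\langle X_\nu,S_\nu\rangle=\nu^2n\zeta^2+\nu(1-\nu)\zeta\operatorname{Tr}(X^*+S^*)\le\nu n\zeta^2=n\mu.$$

These two facts and (2) give

$$\langle X_\nu,S\rangle+\langle X,S_\nu\rangle=\langle X,S\rangle+\langle X_\nu,S_\nu\rangle\le\mu(\|V\|^2+n).\tag{7}$$

Put $E=X_\nu-X^*=\nu(\zeta I-X^*)$ and $F=S_\nu-S^*=\nu(\zeta I-S^*)$. By (1), $0\preceq E\preceq X_\nu$ and $0\preceq F\preceq S_\nu$. Moreover,

$$\langle A_i,E\rangle=-\nu(r_b^0)_i,\qquad F=-\nu R_C^0+\nu\sum_i y_i^*A_i.$$

By (3), $\Delta X+\theta E$ is thus orthogonal to all $A_i$, and $\Delta S+\theta F$ lies in their span. With $\bar E=D^{-1}ED^{-1}/\sqrt\mu$ and $\bar F=DFD/\sqrt\mu$, this reads

$$D_X+\theta\bar E\in\mathcal L,\qquad -D_X+\theta\bar F\in\mathcal L^\perp.$$

Hence $D_X$ is the orthogonal projection of $\theta\bar F$ onto $\mathcal L$ minus that of $\theta\bar E$ onto $\mathcal L^\perp$. As $\bar E,\bar F\succeq0$,

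$$\frac{\|D_X\|}{\theta}\le\|\bar E\|+\|\bar F\|\le\operatorname{Tr}(\bar E+\bar F)\le\frac{\langle V,\bar E+\bar F\rangle}{\lambda_{\min}(V)}=\frac{\langle E,S\rangle+\langle X,F\rangle}{\mu\,\lambda_{\min}(V)}.$$

Since $E\preceq X_\nu$ and $F\preceq S_\nu$, the last numerator is at most the left side of (7). □

### 5.4 The values $\tau=1/16$ and $\theta=1/(13n)$

**Lemma 5.4** *If $\delta\le1/4$, then the feasibility step gives a $(1-\theta)\nu$-feasible triple with $\delta(V^f)\le3/5$.*

*Proof* By (5), $\lambda_{\min}(V)\ge3/4$ and $\|V\|^2\le25n/16$. Lemma 5.3 gives $\|D_X\|\le41/156<1/3$, so $\omega\le\frac1{16}+\frac19=\frac{25}{144}$. Lemma 5.2 now applies and yields

$$\|(V^f)^2-I\|\le\frac{13}{12}\left(\frac12+\frac{25}{144}+\frac1{13}\right)=\frac{1405}{1728}<\frac{21}{25}.$$

By Lemma 4.1, $\delta(V^f)\le1-2/5=3/5$. □

### 5.5 The iteration bound

**Theorem 5.1** *Suppose that (P) and (D) have an optimal solution satisfying (1). Let $0<\varepsilon\le M$ and*

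$$\ell=\log\frac M\varepsilon=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_C^0\|\}}{\varepsilon}.$$

*Then Algorithm 1 is well defined and returns an $\varepsilon$-solution after at most*

$$26n\ell+\tfrac{13}2\sqrt n+2\tag{8}$$

*inner iterations. This number is at most $39n\ell$ whenever $\ell\ge\frac1{2\sqrt n}+\frac2{13n}$, and in particular whenever $\varepsilon\le M/2$.*

*Proof* Initially $\delta(V)=0$. By Lemmas 5.4 and 5.1 and induction, every main iteration contains at most one centering step and ends at a $\nu$-feasible triple with $\delta(V)\le1/4$.

After main iteration $k\ge1$ we have $\nu=(1-\theta)^k<e^{-k/(13n)}$. The residual norms are at most $\nu M$, and by (2) and (5),

$$\langle X,S\rangle\le\nu n\zeta^2\Big(1+\frac1{4\sqrt n}\Big)^2\le\nu Me^{1/(2\sqrt n)}.$$

All three quantities are below $\varepsilon$ once $k\ge13n\ell+\frac{13}2\sqrt n$. So there are at most $13n\ell+\frac{13}2\sqrt n+1$ feasibility steps.

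If main iteration $k$ contains a centering step, it ends with $\langle X,S\rangle\le n\mu\le\nu M$, by Lemma 5.1. If also $k\ge13n\ell$, then $\nu M<\varepsilon$ and the algorithm stops. So there are at most $13n\ell+1$ centering steps.

Adding the two counts gives (8). The condition on $\ell$ is equivalent to $\frac{13}2\sqrt n+2\le13n\ell$. It holds for $\varepsilon\le M/2$ because $\frac12+\frac2{13}<\log2$. □

For $\varepsilon>M$ the algorithm stops without taking a step.

## 6 An example

The bound $39n\ell$ is stated in [12] with no condition on $\varepsilon$. Its derivation treats the duality gap as shrinking by the factor $1-\theta$ in every main iteration. This is true of $\mu$, but the gap can lag behind.

**Example 1** Take $m=1$, $A_1=C=I$, $b_1=n$ and $\zeta=1$. The optimal solution $(I,1,0)$ satisfies (1). Both initial residuals vanish, so $M=n$ and every feasibility direction is zero. Thus $X=S=I$ until the first centering step, and for $\varepsilon\le n$ the algorithm cannot stop before that step.

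Suppose it occurs in main iteration $k$. Then $\sqrt n\,\big((1-\theta)^{-k/2}-1\big)>1/4$. Using $x/(1+x)\le\log(1+x)\le x$, we obtain

$$\frac{k}{2(13n-1)}\ge\frac k2\log\frac1{1-\theta}>\log\Big(1+\frac1{4\sqrt n}\Big)\ge\frac1{4\sqrt n+1}.$$

For every $0<\varepsilon\le M$, the number of inner iterations is therefore at least

$$k+1>\frac{26n-2}{4\sqrt n+1}+1>\tfrac{13}2\sqrt n-1.$$

Letting $\varepsilon\uparrow M$ shows that the additive term in (8) is best possible to within $3$. The count also exceeds $39n\ell$ whenever $\ell\le1/(10\sqrt n)$. Hence the bound $39n\ell$ requires a lower threshold on $\ell$ of order $1/\sqrt n$, which is the order of the threshold in Theorem 5.1. For instance, with $n=1$ and $\varepsilon=0.9$ the algorithm takes seven steps, while $39n\ell<4.2$.

## 7 Concluding remarks

Expanding the scaled iterates about the identity reduces the analysis of the algorithm in [12] to one product estimate and one bound on the feasibility direction. Under the original hypothesis (1), this recovers the bound $39n\log(M/\varepsilon)$ for all $\varepsilon\le M/2$. It also gives the bound (8), which has leading constant $26$ and holds for all $0<\varepsilon\le M$. Lemma 4.2 does not use the equations defining the direction, so it may be useful for other full NT step methods.
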